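# A Short Proof of the Wasserstein Reformulation of Stochastic Programs with Expected Value Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fonseca and Junca reduced a distributionally robust program with an expected value constraint and decision-dependent Wasserstein balls to a finite-dimensional problem, for the expectation and for the variance as objective. We prove both reductions from the triangle inequality and three explicit affine perturbations of the sample, without duality, quantile functions or optimal couplings. For the expectation, the balls may be taken over any intervals when the order is 1, and over intervals unbounded in the adverse direction for any finite order. For the variance, the order is 2 and the balls are taken over the real line. The original variance theorem also admits functions with range $[0,\infty)$. We show that it is false in general if the balls are confined to that range, give the correct values, and determine exactly when the original formulas hold.

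**Keywords:** Robust optimization · Expectation constraints · Wasserstein metric · Worst-case variance.

## 1 Introduction

This note concerns the stochastic program

$$\begin{cases}\min\limits_{x\in\mathcal X} & \Phi\big(F(x,\xi)\big)\\ \text{subject to} & \mathbb E\,[G(x,\xi)]\ge\mu,\end{cases}\tag{1}$$

where $\mathcal X\subseteq\mathbb R^m$, the functions $F,G$ are real valued, and the random vector $\xi\in\Xi\subseteq\mathbb R^n$ is known only through a sample. The criterion $\Phi$ is the expectation or the variance. Fonseca and Junca [6] make (1) robust by letting the laws of $F(x,\xi)$ and $G(x,\xi)$ vary in Wasserstein balls around their empirical versions. Their main result [6, Theorems 2 and 3] writes the robust problem explicitly in terms of sample means and a sample standard deviation.

When $\Phi$ is the expectation, the proof in [6] rests on the strong duality theorem of [3]. Without support restrictions, the worst-case mean is also available directly: the means of the laws in a Wasserstein ball fill a ball of the same radius, see for example [4].

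When $\Phi$ is the variance, the proof in [6] fixes the mean of the unknown law and removes that constraint by conic duality [15]. It then applies [3] and optimizes over two multipliers and the mean. The resulting formula is known from several other sources. The portfolio results in [2] and [10] also use duality, while [13] uses Lagrange multipliers on quantile functions. In [18] it is a case of a general regularization theorem.

Two lines of work are closest to ours. In [14,17], a Lipschitz bound for a convex risk measure is attained by a perturbation built from its dual representation, and [17] includes the standard deviation. The other line, the shortest we know in the literature, places the pairs (mean, standard deviation) of the ball in a disc and shows that affine images of the center are extremal. It goes back to Gelbrich [9] and is developed in [12]. Its one-dimensional form [11, Remark 3.1] uses the quantile formula for $W_2$ and a decomposition from [1] into mean, deviation and correlation terms. That form assumes a center with positive variance and no support restriction.

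**Definition 1 (Wasserstein ball).** *Let $1\le p<\infty$, let $S\subseteq\mathbb R$ be an interval, and let $\mathcal P_p(S)$ be the set of laws on $S$ with finite $p$-th moment. With $\|D\|_p:=(\mathbb E|D|^p)^{1/p}$, put*

$$W_p(\nu,\mathbb Q):=\inf\{\|Y-Z\|_p : Z\sim\nu,\ Y\sim\mathbb Q\},\qquad \mathcal B_r(\nu;S):=\{\mathbb Q\in\mathcal P_p(S): W_p(\nu,\mathbb Q)\le r\}.$$

*A pair $(Z,Y)$ as in the infimum is called a coupling.*

Our proof of the two reductions uses nothing about optimal transport beyond this definition. No distance has to be computed, because the upper bounds hold for every coupling and each lower bound needs only an explicit one. The mean of the unknown law never has to be fixed or tracked, because deviations can be measured from the sample mean.

The ingredients are classical, and we claim neither them nor the closed formulas as new. The variance bound is a consequence of Gelbrich's inequality, and also of the duality-free bound [5, Theorem 3.1(b)]. Affine extremal laws appear in [11,12], and the strategy of attaining a Lipschitz bound is that of [14,17]. This note contributes the following:

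- We derive both reductions of [6] from one lemma with a proof of a few lines. It dispenses with the duality of [2,6], the dual representations of [14,17], and the quantile formula and moment disc of [11]. It also covers samples with zero variance and, for the expectation with $p=1$, bounded ranges.
- We settle the half-line case of [6, Theorem 3]. That theorem is true for balls over $\mathbb R$, whatever the ranges of $F$ and $G$. For balls over $[0,\infty)$ it is false in general, and we give the exact replacement.

Section 2 states the model and the results, and Section 3 concludes. All proofs are in Appendix A. The proof of the two reductions is contained in A.1 and A.2.

## 2 Problem formulation and main results

Fix a sample $\widehat\xi_1,\dots,\widehat\xi_N\in\Xi$ and a number $\varepsilon>0$. The letter $H$ stands for either $F$ or $G$. The radii of the balls come from the following hypothesis of [6].

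**Assumption 1 (Lipschitz).** *For every $x\in\mathcal X$, the function $H(x,\cdot)$ has a Lipschitz constant $\gamma_{x,H}>0$.*

Only the positivity of these constants will be used. Write $H_i(x):=H(x,\widehat\xi_i)$ and

$$\widehat{\mathbb P}_N^{x,H}:=\frac1N\sum_{i=1}^N\delta_{H_i(x)},\qquad \overline H(x):=\frac1N\sum_{i=1}^NH_i(x),\qquad s_H(x):=\Big(\frac1N\sum_{i=1}^NH_i(x)^2-\overline H(x)^2\Big)^{1/2}.$$

Let $S_H(x)$ be an interval containing $H(x,\Xi)$, with endpoints $A_H(x)\le B_H(x)$, possibly infinite. Put $\mathcal D_H(x):=\mathcal B_{\varepsilon\gamma_{x,H}}\big(\widehat{\mathbb P}_N^{x,H};S_H(x)\big)$. The robust problem is

$$\widehat J_N(\varepsilon):=\begin{cases}\min\limits_{x\in\mathcal X} & \sup\limits_{\mathbb Q\in\mathcal D_F(x)}\Phi_{\mathbb Q}[\zeta]\\ \text{subject to} & \inf\limits_{\mathbb Q\in\mathcal D_G(x)}\mathbb E_{\mathbb Q}[\zeta]\ge\mu,\end{cases}\tag{2}$$

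where $\zeta$ has law $\mathbb Q$. We call two problems *equivalent* if they have the same feasible set and the same objective value at every $x\in\mathcal X$.

Problem (2) is problem (7) of [6], where the sets $S_H(x)$ are left implicit. The proof of [6, Theorem 2] takes $S_H(x)=H(x,\Xi)$, as does [8, Lemma 2]. The proof of [6, Theorem 3] relies on a variance formula stated for balls over $\mathbb R$. We treat both conventions.

### 2.1 Risk neutral case

Here $\Phi_{\mathbb Q}=\mathbb E_{\mathbb Q}$.

**Theorem 1.**

1. *If $p=1$, then (2) is equivalent to*

$$\begin{cases}\min\limits_{x\in\mathcal X} & \min\{\overline F(x)+\varepsilon\gamma_{x,F},\ B_F(x)\}\\ \text{subject to} & \max\{\overline G(x)-\varepsilon\gamma_{x,G},\ A_G(x)\}\ge\mu.\end{cases}\tag{3}$$

2. *If $1\le p<\infty$, and $B_F(x)=\infty$ and $A_G(x)=-\infty$ for all $x\in\mathcal X$, then (2) is equivalent to*

$$\begin{cases}\min\limits_{x\in\mathcal X} & \overline F(x)+\varepsilon\gamma_{x,F}\\ \text{subject to} & \overline G(x)-\varepsilon\gamma_{x,G}\ge\mu.\end{cases}\tag{4}$$

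Taking $S_H(x)=H(x,\Xi)$, and $p=2$ in the second part, gives [6, Theorem 2] in full. For general $p$, the later version [7, Theorem 2(b)] multiplies the radii in (4) by a factor depending on $p$. The second part shows that this factor should be 1.

### 2.2 Variance case

Now $\Phi_{\mathbb Q}=\mathrm{Var}_{\mathbb Q}$.

**Theorem 2.** *If $p=2$ and $S_F(x)=S_G(x)=\mathbb R$ for all $x\in\mathcal X$, then (2) is equivalent to*

$$\begin{cases}\min\limits_{x\in\mathcal X} & \big(s_F(x)+\varepsilon\gamma_{x,F}\big)^2\\ \text{subject to} & \overline G(x)-\varepsilon\gamma_{x,G}\ge\mu.\end{cases}\tag{5}$$

*At a given $x$, the formula for the objective needs only $S_F(x)=\mathbb R$, and the formula for the constraint needs only $S_G(x)=\mathbb R$.*

Problem (5) is the reformulation in [6, Theorem 3], which assumes that each of $F(x,\Xi)$ and $G(x,\Xi)$ is $\mathbb R$ or $[0,\infty)$. For balls over $\mathbb R$, Theorem 2 gives all these cases and needs no hypothesis on the ranges. For balls over the ranges, it gives the case where both ranges are $\mathbb R$. The remaining cases require a correction.

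### 2.3 Variance case on the half-line

For $d\in\mathbb R^N$ write $\bar d:=\frac1N\sum_id_i$, and define the compact convex set

$$K_H(x):=\Big\{d\in\mathbb R^N:\ \frac1N\sum_{i=1}^Nd_i^2\le\varepsilon^2\gamma_{x,H}^2,\quad H_i(x)+d_i\ge0\ \text{ for all } i\Big\}.$$

**Theorem 3.** *Let $p=2$, $\Phi_{\mathbb Q}=\mathrm{Var}_{\mathbb Q}$ and $x\in\mathcal X$.*

1. *If $S_F(x)=[0,\infty)$, the objective of (2) at $x$ is*

$$s_F(x)^2+\varepsilon^2\gamma_{x,F}^2+\max_{d\in K_F(x)}\Big\{\frac2N\sum_{i=1}^N\big(F_i(x)-\overline F(x)\big)d_i-\bar d^{\,2}\Big\}.$$

*This is at most $(s_F(x)+\varepsilon\gamma_{x,F})^2$, with equality if and only if*

$$\varepsilon\gamma_{x,F}\big(\overline F(x)-\min_iF_i(x)\big)\le s_F(x)\min_iF_i(x).$$

2. *If $S_G(x)=[0,\infty)$, the left side of the constraint of (2) at $x$ is*

$$\overline G(x)+\min_{d\in K_G(x)}\bar d.$$

*This is at least $\overline G(x)-\varepsilon\gamma_{x,G}$, with equality if and only if $\varepsilon\gamma_{x,G}\le\min_iG_i(x)$.*

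Both inner problems are convex programs in $N$ variables. On the half-line, (5) is therefore always a conservative version of (2), but the two can differ in value and in feasibility.

*Example 1.* Let $\Xi=S_F(x)=S_G(x)=[0,\infty)$ and $F(x,\xi)=G(x,\xi)=\xi$, with Lipschitz constants 1. Take $\varepsilon=1$ and the sample $0,2$. Then (5) has objective $4$ and constraint $0\ge\mu$.

Both sets $K_H(x)$ equal $\{d: d_1\ge0,\ d_1^2+d_2^2\le2\}$. On this set, $d_2-d_1-(d_1+d_2)^2/4$ is largest at $(0,\sqrt2)$, and $\bar d$ is smallest at $(0,-\sqrt2)$. So (2) has objective $\frac32+\sqrt2$ and constraint $1-1/\sqrt2\ge\mu$. For $\mu=0$ the optimal values differ. For $\mu=1/4$, problem (2) is feasible and (5) is not.

## 3 Conclusions

The reformulations of [6] express one fact: moving a random variable by $r$ in $L^p$ changes its mean by at most $r$, and for $p=2$ the same holds for its standard deviation. Affine maps attain these bounds when the support leaves room for them. For $p=2$ on the half-line, Theorem 3 says when the bounds remain sharp and gives the exact values otherwise.

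## A Proofs of Lemmas and Theorems

Throughout, $\widehat\zeta_1,\dots,\widehat\zeta_N$ are points of an interval $S$ with endpoints $A\le B$. The random variable $Z$ has their empirical law $\nu$, with mean $\bar\zeta$ and standard deviation $s$. We abbreviate $\mathcal B:=\mathcal B_r(\nu;S)$, where $r\ge0$.

### A.1 Worst-case mean and variance

**Lemma 1.**

1. *If $p=1$ or $B=\infty$, then $\sup_{\mathbb Q\in\mathcal B}\mathbb E_{\mathbb Q}[\zeta]=\min\{\bar\zeta+r,B\}$.*
2. *If $p=1$ or $A=-\infty$, then $\inf_{\mathbb Q\in\mathcal B}\mathbb E_{\mathbb Q}[\zeta]=\max\{\bar\zeta-r,A\}$.*
3. *If $p=2$ and $S=\mathbb R$, then $\sup_{\mathbb Q\in\mathcal B}\mathrm{Var}_{\mathbb Q}[\zeta]=(s+r)^2$.*

*Proof.* Part 2 is part 1 applied to $-Z$ and $-S$, so we prove parts 1 and 3.

*Upper bounds.* Let $\mathbb Q\in\mathcal B$. Every coupling $(Z,Y)$ of $\nu$ and $\mathbb Q$ satisfies

$$\mathbb EY\le\bar\zeta+\|Y-Z\|_p\qquad\text{and, if }p=2,\qquad\sqrt{\mathrm{Var}\,Y}\le\|Y-\bar\zeta\|_2\le s+\|Y-Z\|_2.$$

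Taking the infimum over couplings bounds the mean by $\bar\zeta+r$ and the standard deviation by $s+r$. Also $\mathbb EY\le B$.

*Lower bounds.* The law of any $S$-valued $Y$ with $\|Y-Z\|_p\le r$ belongs to $\mathcal B$.

- In part 1 with $B=\infty$, take $Y=Z+r$.
- In part 1 with $B<\infty$ and $p=1$, take $Y=Z+t(B-Z)\in S$ for $0\le t<1$. Since $Y\ge Z$, both $\|Y-Z\|_1$ and $\mathbb EY-\bar\zeta$ equal $t(B-\bar\zeta)$. The supremum of those values that do not exceed $r$ is $\min\{r,B-\bar\zeta\}$.
- In part 3, write $Z=\bar\zeta+sU$ with $\mathbb EU=0$ and $\mathbb EU^2=1$, where $U$ is a fair random sign if $s=0$. Then $Y=\bar\zeta+(s+r)U$ has $\|Y-Z\|_2=r$ and variance $(s+r)^2$. ∎

### A.2 Proofs of Theorems 1 and 2

*Proof (Theorems 1 and 2).* Fix $x\in\mathcal X$. Lemma 1-2, with $\widehat\zeta_i=G_i(x)$, $S=S_G(x)$ and $r=\varepsilon\gamma_{x,G}$, turns the constraint of (2) into that of (3), (4) or (5). With $\widehat\zeta_i=F_i(x)$, $S=S_F(x)$ and $r=\varepsilon\gamma_{x,F}$, Lemma 1-1 gives the objectives of (3) and (4), and Lemma 1-3 gives that of (5). ∎

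The formula for a prescribed mean, which is the main intermediate step in [6], now follows as a consequence.

**Corollary 1 ([6, Theorem 5]).** *Let $p=2$, $S=\mathbb R$ and $|\eta-\bar\zeta|\le r$. The largest variance of a law in $\mathcal B$ with mean $\eta$ is $\big(s+\sqrt{r^2-(\eta-\bar\zeta)^2}\big)^2$.*

*Proof.* Put $h=\eta-\bar\zeta$. If $\mathbb EY=\eta$, then $\|Y-Z\|_2^2=h^2+\|(Y-h)-Z\|_2^2$. Translation by $-h$ therefore maps the laws in question onto the laws with mean $\bar\zeta$ in the ball of radius $\sqrt{r^2-h^2}$, and it preserves variances. The maximizer constructed in Lemma 1-3 for that ball has mean $\bar\zeta$. ∎

### A.3 Proof of Theorem 3

*Proof (Theorem 3).* Let $S=[0,\infty)$, $\widehat\zeta_i=H_i(x)$, $r=\varepsilon\gamma_{x,H}>0$ and $K=K_H(x)$, where $H=F$ in part 1 and $H=G$ in part 2. Put $q(d):=\frac2N\sum_i(\widehat\zeta_i-\bar\zeta)d_i-\bar d^{\,2}$. We first show that

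$$\inf_{\mathbb Q\in\mathcal B}\mathbb E_{\mathbb Q}[\zeta]=\bar\zeta+\min_{d\in K}\bar d,\qquad \sup_{\mathbb Q\in\mathcal B}\mathrm{Var}_{\mathbb Q}[\zeta]=s^2+r^2+\max_{d\in K}q(d).\tag{6}$$

For $Y=Z+D$ with $D$ square integrable, expanding the square gives

$$\mathrm{Var}\,Y=s^2+\|D\|_2^2+2\,\mathbb E[(Z-\bar\zeta)D]-(\mathbb ED)^2.\tag{7}$$

Let $\mathbb Q\in\mathcal B$. For laws on $\mathbb R$ with finite second moments, the infimum defining $W_2$ is attained [16, Theorem 4.1]. So there is a coupling $(Z,Y)$ for which $D=Y-Z$ has $\|D\|_2\le r$. Put $d_i:=\mathbb E[D\mid Z=\widehat\zeta_i]$. Jensen's inequality and $Y\ge0$ give $d\in K$. Moreover $\mathbb EY=\bar\zeta+\bar d$, and (7) gives $\mathrm{Var}\,Y\le s^2+r^2+q(d)$. This proves one inequality in each identity of (6).

Conversely, let $d\in K$, and realize $Z$ as $\widehat\zeta_I$ with $I$ uniform on $\{1,\dots,N\}$. The law of $Z+d_I$ lies in $\mathcal B$ and has mean $\bar\zeta+\bar d$, which proves the first identity.

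For the second, suppose first that $c:=\min_i(\widehat\zeta_i+d_i)>0$, and put $v:=r^2-\frac1N\sum_id_i^2\ge0$. Let $V$ be independent of $I$, equal to $-c$ with probability $v/(v+c^2)$ and to $v/c$ otherwise. Then $\mathbb EV=0$ and $\mathbb EV^2=v$. For $D=d_I+V$ we have $Z+D\ge0$ and $\|D\|_2=r$, and (7) gives

$$\mathrm{Var}(Z+D)=s^2+r^2+q(d).$$

The vectors with $c>0$ are dense in $K$, because $K$ is convex and contains $(r,\dots,r)$. Since $q$ is continuous, (6) follows.

It remains to compare (6) with the closed formulas. By the Cauchy–Schwarz inequality, every $d$ with $\frac1N\sum_id_i^2\le r^2$ satisfies $\bar d\ge-r$ and $q(d)\le2sr$. This gives the two inequalities of the theorem. Since $K$ is compact, equality holds exactly when $K$ contains a vector attaining the corresponding bound. Let $a:=\min_i\widehat\zeta_i$.

- The bound $\bar d\ge-r$ is attained only by $d=(-r,\dots,-r)$. This vector lies in $K$ if and only if $r\le a$.
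- If $s>0$, the bound $q(d)\le2sr$ is attained only by $d_i=r(\widehat\zeta_i-\bar\zeta)/s$. This vector lies in $K$ if and only if $a+r(a-\bar\zeta)/s\ge0$, that is, $r(\bar\zeta-a)\le sa$.
- If $s=0$, the bound $q(d)\le2sr$ is attained by $d=0\in K$, and $r(\bar\zeta-a)\le sa$ holds because both sides vanish. ∎
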